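\documentclass[10pt,conference]{IEEEtran}

\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\Jc}{\bar{J}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Proof of Two Joint Source-Channel Coding Theorems for the Multiple-Access Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lossless transmission of two correlated memoryless sources over a discrete memoryless multiple-access relay channel is studied, with finite alphabets and with side information at the relay and at the destination. Murin, Dabora and G\"und\"uz obtained two sets of sufficient conditions for this problem from two different schemes, each combining Slepian-Wolf binning with correlation preserving mapping. A short, self-contained proof of both results is given here. It uses one random code and needs neither binning nor typical sets. The relay and the destination decode by the same likelihood rule, and a single application of Markov's inequality accounts for all twelve conditions. The code spends exactly one channel use per source sample.
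\end{abstract}

\section{Introduction}

In the multiple-access relay channel (MARC), two transmitters reach a common destination with the assistance of a relay \cite{KGG}. When the relay must also recover the data, the network is known as the multiple-access broadcast relay channel (MABRC). If the transmitters observe correlated sources, they can pass this correlation on to their channel inputs by drawing each codeword conditionally on the source sequence. This is the \emph{correlation preserving mapping} (CPM) of Cover, El Gamal and Salehi \cite{CES}.

In \cite{MDG12}, Murin, Dabora and G\"und\"uz brought CPM to the MARC and derived two sets of sufficient conditions. Both rest on decode-and-forward (DF) relaying \cite{CE} with backward decoding \cite{WvdM}. In each scheme one receiver is served by CPM and the other by Slepian-Wolf binning. Each therefore requires bin rates, a channel decoder, a source decoder and a joint source-channel decoder. The two schemes are analyzed separately, in \cite[Appendices C and D]{MDG13}. The first result also follows from a later scheme of the same authors \cite[Thm.~3, Prop.~3]{MDG14}, which again uses binning. General achievability theorems for networks appear in \cite{LC}, \cite{LL}; we do not rely on them.

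The tools of our proof are known. Tuncel \cite{Tuncel} showed that joint decoding lets receivers exploit different side information without binning. G\"und\"uz et al.\ \cite{GEGP} applied this idea to DF relaying of a single source, with sliding-window decoding. Our error estimate is a random-coding union bound \cite{PPV}, \cite{TVGM}, relaxed by Gallager's method \cite[Ch.~5]{Gallager}. The closest likelihood-based analyses are those of Yassaee, Aref and Gohari \cite{YAG} and Rezazadeh et al.\ \cite{RFMG}, which treat correlated sources over a multiple-access channel with no relay. Exponential error bounds for DF channel coding can be found in \cite{Tan} and its references. Single-letter distributions that contain variables of two consecutive blocks were used for the relay channel in \cite{KU}.

\subsection*{Main Contributions}

We prove both theorems of \cite{MDG12}, under their original hypotheses and without invoking any coding theorem. The simplification has three parts. First, \emph{a codeword is indexed by the current and the previous source blocks themselves}. This removes the bins, and the two schemes become instances of one code. Second, the two receivers then solve the same problem, since each knows one of the two blocks and looks for the other. One estimate therefore serves both. Third, this estimate is a sum of likelihoods that is evaluated by the law of total probability, so no typical sequences have to be counted.

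Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} contains the theorems and their proofs. Section~\ref{sec:disc} relates the argument to the original one, and Section~\ref{sec:concl} concludes.

\section{Notations and System Model} \label{sec:model}

All alphabets, including auxiliary ones, are finite, and logarithms are natural. Capital letters are random variables and boldface letters are blocks. We put $S=(S_1,S_2)$ and $X=(X_1,X_2,X_3)$. For $J\subseteq\{1,2\}$ we write $\Jc=\{1,2\}\setminus J$ and $S_J=(S_i)_{i\in J}$, and likewise for other variables.

The sources and the side information are $N$ independent samples from $p(s_1,s_2,w_3,w)$. Transmitter $i\in\{1,2\}$ maps $S_i^N\in\mS_i^N$ to its channel input $X_i^N$. The relay input at time $k$ is a function of $W_3^N$ and of the earlier relay outputs $Y_3^{k-1}$. The channel $p(y_3,y|x)$ is discrete memoryless (DM): its outputs at time $k$ depend on the sources, the side information and the past only through the inputs at time $k$. The destination estimates $S^N$ from $(Y^N,W^N)$. In the MABRC the relay also estimates $S^N$, from $(Y_3^N,W_3^N)$.

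Transmission is \emph{reliable} if, for some sequence of codes, the probability that any required estimate is wrong tends to zero as $N\to\infty$. Reliability over the MABRC implies reliability over the MARC.

\section{Joint Source-Channel Coding Without Binning for DM MARCs and MABRCs} \label{sec:main}

The results to be proved are the following.

\begin{theorem}[{\cite[Thm.~1]{MDG12}}] \label{thm:one}
Reliable transmission over the DM MARC and MABRC of Section~\ref{sec:model} is possible if
\begin{align*}
H(S_1|S_2,W_3) &< I(X_1;Y_3|S_2,X_2,V_1,X_3,W_3),\\
H(S_2|S_1,W_3) &< I(X_2;Y_3|S_1,X_1,V_2,X_3,W_3),\\
H(S_1,S_2|W_3) &< I(X_1,X_2;Y_3|V_1,V_2,X_3,W_3),\\
H(S_1|S_2,W) &< I(X_1,X_3;Y|S_1,X_2,V_2),\\
H(S_2|S_1,W) &< I(X_2,X_3;Y|S_2,X_1,V_1),\\
H(S_1,S_2|W) &< I(X_1,X_2,X_3;Y|S_1,S_2)
\end{align*}
under some distribution of the form
\begin{align}
&p(s,w_3,w)\,p(v_1)p(x_1|s_1,v_1)\,p(v_2)p(x_2|s_2,v_2)\nonumber\\
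&\qquad\times p(x_3|v_1,v_2)\,p(y_3,y|x). \label{eq:law1}
\end{align}
\end{theorem}

\begin{theorem}[{\cite[Thm.~2]{MDG12}}] \label{thm:two}
The same conclusion holds if
\begin{align*}
H(S_1|S_2,W_3) &< I(X_1;Y_3|S_1,X_2,X_3),\\
H(S_2|S_1,W_3) &< I(X_2;Y_3|S_2,X_1,X_3),\\
H(S_1,S_2|W_3) &< I(X_1,X_2;Y_3|S_1,S_2,X_3),\\
H(S_1|S_2,W) &< I(X_1,X_3;Y|S_2,X_2,W),\\
H(S_2|S_1,W) &< I(X_2,X_3;Y|S_1,X_1,W),\\
H(S_1,S_2|W) &< I(X_1,X_2,X_3;Y|W)
\end{align*}
under some distribution of the form
\begin{equation}
p(s,w_3,w)\,p(x_1|s_1)p(x_2|s_2)p(x_3|s)\,p(y_3,y|x). \label{eq:law2}
\end{equation}
\end{theorem}

We first put the two statements in a common form. Let $(S',W')$ be distributed as $(S,W)$. It represents a sample of the previous block, while $(S,W_3)$ represents a sample of the current block.

\begin{theorem} \label{thm:three}
The same conclusion holds if, under some distribution of the form
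\begin{align}
&p(s,w_3)\,p(s',w')\Big[\prod_{i=1}^2 p(v_i|s_i')\,p(x_i|s_i,v_i)\Big]\nonumber\\
&\qquad\times p(x_3|v_1,v_2)\,p(y_3,y|x), \label{eq:law}
\end{align}
every nonempty $J\subseteq\{1,2\}$ satisfies
\begin{subequations} \label{eq:cond}
\begin{align}
H(S_J|S_{\Jc},W_3) &< I(X;Y_3|S_{\Jc},X_{\Jc},V_1,V_2,X_3,W_3), \label{eq:condR}\\
H(S'_J|S'_{\Jc},W') &< I(X;Y|S'_{\Jc},X_{\Jc},V_{\Jc},S,W'). \label{eq:condD}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}[Proof of Thm.~\ref{thm:three}]
For $N\ge2$, let $n$ be the largest integer with $n(n+1)\le N$. Then $N\le n^2+3n+1\le n(n+4)$. We use $n+1$ channel blocks of length $n$ and ignore any remaining channel uses. We cut the samples into $n$ blocks $(\bv S_b,\bv W_{3,b},\bv W_b)$, $1\le b\le n$, of length $n+4$, padding with dummy samples as needed. We also add two dummy blocks, numbered $0$ and $n+1$. All dummy samples are drawn independently from $p(s,w_3,w)$. They are part of the random code, so every node knows them.

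A distribution with block arguments always means a product over the \emph{first $n$ letters only}:
\[
p(\bv a|\bv b)=\prod_{k=1}^n p(a_k|b_k).
\]

\subsubsection{Codebook construction}
For $i=1,2$ and all $\bv s_i,\bv s_i'\in\mS_i^{n+4}$, draw words of length $n$ as follows:
\begin{equation} \label{eq:code}
\begin{aligned}
\bv v_i(\bv s_i') &\sim p(\bv v_i|\bv s_i'),\\
\bv x_i(\bv s_i,\bv s_i') &\sim p\big(\bv x_i|\bv s_i,\bv v_i(\bv s_i')\big),\\
\bv x_3(\bv s') &\sim p\big(\bv x_3|\bv v_1(\bv s_1'),\bv v_2(\bv s_2')\big).
\end{aligned}
\end{equation}
The $\bv v$-words are independent, and the $\bv x$-words are conditionally independent given the $\bv v$-words. The codebook is independent of all samples. Let $\bv x(\bv s,\bv s')$ denote the triple $\big(\bv x_1(\bv s_1,\bv s_1'),\bv x_2(\bv s_2,\bv s_2'),\bv x_3(\bv s')\big)$.

\subsubsection{Encoding}
In channel block $b=1,\dots,n+1$, transmitter $i$ sends $\bv x_i(\bv S_{i,b},\bv S_{i,b-1})$. The relay sends $\bv x_3(\tilde{\bv S}_{b-1})$, where $\tilde{\bv S}_{b-1}$ is its estimate of $\bv S_{b-1}$ and $\tilde{\bv S}_0=\bv S_0$.

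\subsubsection{Decoding}
After block $b=1,\dots,n$, the relay computes
\begin{equation} \label{eq:decR}
\tilde{\bv S}_b=\argmax_{\bv t}\; p(\bv t|\bv W_{3,b})\,p\big(\bv Y_{3,b}|\bv x(\bv t,\tilde{\bv S}_{b-1})\big).
\end{equation}
After the last block, the destination sets $\hat{\bv S}_{n+1}=\bv S_{n+1}$ and computes, for $b=n+1,\dots,2$,
\begin{equation} \label{eq:decD}
\hat{\bv S}_{b-1}=\argmax_{\bv t}\; p(\bv t|\bv W_{b-1})\,p\big(\bv Y_b|\bv x(\hat{\bv S}_b,\bv t)\big).
\end{equation}
Here $\bv t$ ranges over $\mS_1^{n+4}\times\mS_2^{n+4}$, and ties are broken by a fixed rule.

\subsubsection{Error probability analysis}
Consider the genie-aided system in which the true blocks replace the estimates in the relay encoder and on the right-hand sides of \eqref{eq:decR} and \eqref{eq:decD}. When driven by the same channel noise, it agrees with the actual system up to and including the first wrong decision. It thus suffices to bound the error probability of each of the $2n$ genie-aided decisions.

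Fix one decision, based on channel block $b$, and a nonempty $J\subseteq\{1,2\}$. Name the variables of \eqref{eq:law} by their roles:
\[
\begin{array}{l|cccc}
 & T & D & Z & U\\ \hline
\text{relay} & S & W_3 & Y_3 & (S_{\Jc},X_{\Jc},V_1,V_2,X_3)\\
\text{destination} & S' & W' & Y & (S'_{\Jc},X_{\Jc},V_{\Jc},S)
\end{array}
\]
For either receiver, hypothesis \eqref{eq:cond} now reads
\begin{equation} \label{eq:hyp}
H(T_J|T_{\Jc},D)<I(X;Z|U,D).
\end{equation}
By \eqref{eq:law}, the distribution of $(T,D,U,X,Z)$ factors in both rows as $p(t,d)\,p(u|t_{\Jc})\,p(x|t,u)\,p(z|x)$. Since $U$ contains $T_{\Jc}$, the law of total probability gives
\begin{equation} \label{eq:total}
\sum_{t_J,\,x}p(t_J|t_{\Jc},d)\,p(x|t,u)\,p(z|x)=p(z|u,d).
\end{equation}

Let $G$ consist of $(\bv S_b,\bv W_{3,b})$, $(\bv S_{b-1},\bv W_{b-1})$, the five words of \eqref{eq:code} selected by $(\bv s,\bv s')=(\bv S_b,\bv S_{b-1})$, and the outputs $(\bv Y_{3,b},\bv Y_b)$. The first $n$ letters of $G$ are i.i.d.\ with distribution \eqref{eq:law}. Denote the parts of $G$ by $\bv T,\bv D,\bv Z,\bv U,\bv X$ accordingly. The decoder seeks $\bv T$ by maximizing
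\[
L(\bv t)=p(\bv t|\bv D)\,p\big(\bv Z|\bv X(\bv t)\big),
\]
where $\bv X(\bv t)$ is $\bv x(\bv t,\bv S_{b-1})$ at the relay and $\bv x(\bv S_b,\bv t)$ at the destination. The true score $L(\bv T)$ is a function of $G$ and is almost surely positive.

Call $\bv t$ a \emph{$J$-rival} if $p(\bv t|\bv D)>0$ and $\bv t_i\ne\bv T_i$ exactly for $i\in J$. Let $E_J$ be the event that some $J$-rival has $L(\bv t)\ge L(\bv T)$. A wrong decision implies one of the three events $E_J$.

At the relay, a $J$-rival selects new words $\bv x_i$, $i\in J$. At the destination it selects new words $\bv v_i,\bv x_i$, $i\in J$, and a new word $\bv x_3$. In both cases its other words are those in $\bv U$. The outputs depend on the codebook only through the words in $G$, so given $G$ the new words are still drawn according to \eqref{eq:code}. Hence
\begin{equation} \label{eq:rival}
\Pr\big(\bv X(\bv t)=\bv x\,\big|\,G\big)=p(\bv x|\bv t,\bv U).
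\end{equation}

Now sum over the $J$-rivals. Their last four letters take at most $c=|\mS_1\times\mS_2|^4$ values, and \eqref{eq:total} applies to each of the first $n$ letters. Therefore
\begin{align*}
\E\Big[\sum_{\bv t}L(\bv t)\,\Big|\,G\Big]
&=\sum_{\bv t}\sum_{\bv x}p(\bv t|\bv D)\,p(\bv x|\bv t,\bv U)\,p(\bv Z|\bv x)\\
&\le c\;p(\bv T_{\Jc}|\bv D)\,p(\bv Z|\bv U,\bv D).
\end{align*}
On $E_J$ the sum $\sum_{\bv t}L(\bv t)$ is at least $L(\bv T)$. By Markov's inequality,
\begin{equation} \label{eq:markov}
\Pr(E_J|G)\le\frac{c\;p(\bv T_{\Jc}|\bv D)\,p(\bv Z|\bv U,\bv D)}{p(\bv T|\bv D)\,p(\bv Z|\bv X)}=c\prod_{k=1}^nR_k,
\end{equation}
where the $R_k$ are independent copies of
\[
R=\frac{p(Z|U,D)}{p(T_J|T_{\Jc},D)\,p(Z|X)}.
\]
The variable $R$ takes finitely many values, all positive. The function $\rho\mapsto\E[R^\rho]$ equals $1$ at $\rho=0$, and its derivative there is
\[
\E[\log R]=H(T_J|T_{\Jc},D)-I(X;Z|U,D)<0
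\]
by \eqref{eq:hyp}. So $\alpha=\E[R^\rho]<1$ for some $\rho\in(0,1]$. Every probability $q$ satisfies $q\le q^\rho$, and thus \eqref{eq:markov} yields
\[
\Pr(E_J)\le\E\big[\Pr(E_J|G)^\rho\big]\le c\,\alpha^n.
\]

Take the largest $\alpha$ over the two receivers and the three sets $J$. It depends on neither $n$ nor $b$. Averaged over the codebook and the dummy samples, the probability of any wrong decision is at most $6nc\,\alpha^n$. Some realization of them does at least as well, and this bound tends to zero as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Thms.~\ref{thm:one} and \ref{thm:two}]
We choose the factors in \eqref{eq:law} so that \eqref{eq:cond} becomes the six stated inequalities. The left-hand sides already agree. Each right-hand side has the form $I(X;Z|F)=H(Z|F)-H(Z|X)$. A variable may therefore be deleted from $F$ if it is independent of $X$ given the rest of $F$. The case $J=\{2\}$ is symmetric to $J=\{1\}$.

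For Thm.~\ref{thm:two}, take $V_i=S_i'$ and let $p(x_i|s_i,v_i)=p(x_i|s_i')$ and $p(x_3|v_1,v_2)=p(x_3|s')$ be the factors of \eqref{eq:law2}. Then $(S,W_3)$ is independent of all other variables and can be deleted. Also, $(S',W',X,Y_3,Y)$ is distributed as $(S,W,X,Y_3,Y)$ is in \eqref{eq:law2}. For $J=\{1\}$ we further delete $V_2=S_2'$ from \eqref{eq:condR}, because $X_1$ has distribution $p(x_1|s_1')$ given $(S',X_2,X_3)$. Erasing the primes gives the conditions of Thm.~\ref{thm:two}.

For Thm.~\ref{thm:one}, take $p(v_i|s_i')=p(v_i)$, with all factors as in \eqref{eq:law1}. Now $(S',W')$ is independent of all other variables and can be deleted, which settles $J=\{1,2\}$. Let $J=\{1\}$. In \eqref{eq:condR} we delete $V_2$, because it shares factors of \eqref{eq:law1} only with $S_2,X_2,V_1,X_3$, and these remain in the conditioning. In \eqref{eq:condD} we delete $S_2$, because the distribution of $(X_1,X_3)$ given $(S,V_2,X_2)$ is
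\[
\sum_{v_1}p(v_1)\,p(x_1|s_1,v_1)\,p(x_3|v_1,v_2),
\]
which does not involve $s_2$. This gives the conditions of Thm.~\ref{thm:one}.
\end{proof}

\section{Discussion} \label{sec:disc}

\begin{remark}
Thms.~\ref{thm:one} and \ref{thm:two} differ only in which index of $\bv x_i(\bv s_i,\bv s_i')$ shapes the distribution of the codeword. It is the current block in Thm.~\ref{thm:one} and the previous block in Thm.~\ref{thm:two}. The other index merely selects a new random word, and so does the job of the bin index in \cite{MDG12}. No bin rate has to be matched to the side information, which enters through the weight $p(\bv t|\bv D)$.
\end{remark}

\begin{remark}
The scheme displayed in \cite{MDG12} carries $Bn$ samples in $(B+1)n$ channel uses, so it reaches one channel use per sample only in the limit of large $B$. Here the extra channel block is paid for by four more letters in each source block, at the cost of the constant $c$. The proof gives a code of exactly $N$ channel uses for every large $N$, with error probability at most $e^{-\gamma\sqrt N}$ for some $\gamma>0$.
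\end{remark}

\begin{remark}
It is asked in \cite[Remark~7]{MDG12} whether both the new information and the cooperation information can be sent by CPM, and a change of decoder is suggested there as a possible route. The code \eqref{eq:code} is such a scheme, since it may be correlated with both blocks at once. It differs from the scheme of \cite[Thm.~3]{MDG14}, in which the cooperation information is a bin index. We make no claim that either of these two sets of conditions contains the other.
\end{remark}

\section{Conclusions} \label{sec:concl}

Both sets of sufficient conditions in \cite{MDG12} for DM MARCs and MABRCs follow from one block Markov code indexed by pairs of source blocks. With likelihood decoding, the relay and the destination are covered by the single estimate \eqref{eq:markov}. Each of the twelve conditions says that the corresponding ratio $R$ has a negative expected logarithm.

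\end{document}
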